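# Efficient Inequality without Immiseration: Repeated Moral Hazard with Recursive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study efficient allocations in a closed economy with repeated moral hazard and balanced growth Epstein-Zin preferences. The intertemporal elasticity of substitution $\psi$ exceeds one, relative risk aversion $\rho$ is at least $1/\psi$, periods are short, and effort can be induced forever at finite cost. If $\rho(\psi-1)>1$, there is a constrained Pareto efficient steady state in which all agents have positive consumption and none is immiserated. This requires no floor on promises and no gap between social and private discounting. If $\rho(\psi-1)<1$, as under expected utility, no constant interest rate supports such a steady state. The threshold is the same for all the technologies considered.

*JEL codes:* C61, D31, D82, D86, E21.

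*Keywords:* Dynamic Contracts, Recursive Preferences, Immiseration, Costates.

## 1 Introduction

The best known prediction of dynamic contract theory is immiseration. Incentives require promised utilities to spread out, the marginal cost of a promise is a martingale, and in the standard models almost everyone's consumption falls to its lower limit. The theory then has no long-run distribution with social mobility to offer. The usual remedies change the planner's problem, by putting a floor under promises or by making the planner more patient than the agents.

This paper shows that separating risk aversion from intertemporal substitution can be enough. Consider a continuum of agents who exert hidden effort and share their output. They have Epstein-Zin preferences with elasticity of substitution $\psi>1$ and risk aversion $\rho\ge1/\psi$. Our main result, Theorem 2, is that the economy has an efficient steady state without immiseration when

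$$\rho(\psi-1)>1,$$

and has none when the inequality is reversed. In the steady state consumption is bounded and positive, and every agent moves forever between spells of hard work and spells of rest. Expected utility gives $\rho(\psi-1)=1-1/\psi<1$. The calibration of Bansal and Yaron (2004), with $\rho=10$ and $\psi=1.5$, gives $5$.

The result holds for arbitrary finite sets of efforts and signals under three restrictions. First, effort enters utility multiplicatively, as balanced growth requires, and rest produces nothing. Second, periods are short, with the informativeness of a signal proportional to the square root of the period length. Third, every effort can be induced, and the most productive one can be induced forever at finite cost. A steady state is understood to have a constant interest rate.

The starting point is the costate approach of Pavoni, Sleet and Messner (2018), henceforth PSM. In their limited commitment example, recursive preferences move costates even when no constraint binds. In their hidden information example, which has expected utility, the costate is a martingale. We ask which force prevails when both are present. When $\psi>1$ and $\rho>1/\psi$, a larger promise makes a given utility risk easier to bear. The planner therefore saves on behalf of agents exposed to incentives, and the costate acquires an upward drift. Above the threshold, this drift outweighs the tendency of a positive martingale to approach zero. The rich rest and need no incentives, so an interest rate somewhat below the rate of time preference pulls them down while the poor rise.

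The planner's problem is not concave, and its policies need not be unique or continuous. Two properties take the place of concavity. The cost function is a lower envelope of affine functions of the promise, and it is convex when promises are measured in risk utility units. Together they give differentiability, bounded multipliers and a law of motion for the costate.

Section 2 explains the threshold in an example. Section 3 states the planner's problem and Section 4 derives the costate dynamics. Section 5 describes the fate of the poor and the rich at a given interest rate. Section 6 clears the market, and Section 7 concludes. Most proofs are in the appendices.

**Literature** The martingale property is due to Rogerson (1985). Immiseration was established by Green (1987), Thomas and Worrall (1990) and Atkeson and Lucas (1992). Phelan (1998) examines its scope, and Bloedel et al. (2025) extend it to persistent private information. Nondegenerate steady states have been obtained from bounds on promises (Atkeson and Lucas, 1995), from social discounting (Phelan, 2006; Sleet and Yeltekin, 2006; Farhi and Werning, 2007) and from endogenous fertility (Hosseini et al., 2013). Wang (1995) obtains a nondegenerate limit with two agents and bounded consumption. Olszewski and Safronov (2020) show that with linear utility some efficient allocations may avoid immiseration. None of these features is present here. In particular, optimal contracts never reach a bound on consumption or promises.

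The closest work on recursive preferences is Farhi and Werning (2008). They derive an intertemporal optimality condition under private information for a class of such preferences and measure savings distortions. Our concern is the long-run distribution. PSM note that hidden actions with recursive preferences fit their framework, but do not analyze the case. Anderson (2005) and Borovička (2020) show that recursive preferences affect survival in economies without incentive constraints. Angeletos (2007) shows how the elasticity of substitution governs the effect of uninsured proportional risk on saving.

Several tools are borrowed. The change of variables is that of Grossman and Hart (1983), and the scaling of signals corresponds to the Brownian model of Sannikov (2008). Zhu (2013) studies temporary rest as part of a contract. Bloise and Siconolfi (2022) and Shen et al. (2025) study lotteries in non-convex recursive contracts. The search over interest rates follows Aiyagari (1994) and Atkeson and Lucas (1995). Negative powers are standard Lyapunov functions in the theory of stochastic persistence (Benaïm and Schreiber, 2019).

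## 2 The Threshold: An Example

This section is heuristic and uses continuous time. The later sections do not rely on it. From now on $\sigma:=1/\psi\in(0,1)$ and $p:=1/(1-\sigma)$, so the threshold condition reads $\rho(1-\sigma)>\sigma$.

### 2.1 Work and Rest

Measure time so that the rate of time preference is one, and let $r$ be the interest rate. An agent either rests or works. Work produces output, multiplies the value of consumption by $h<1$, and raises the drift of a standard Brownian signal by $\kappa$.

Let $v$ be promised utility in consumption units and put $z=(hc/v)^{1-\sigma}$. To induce work, $\log v$ must have volatility $\tau=\xi z$, where $\xi=p(h^{\sigma-1}-1)/\kappa$. To keep the promise, $v$ must grow in expectation at rate $p(1-z)+\rho\tau^2/2$.

### 2.2 The Drift of the Poor

A very poor agent will work for the foreseeable future. The planner therefore chooses $z$ to minimize the cost of a unit promise,

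$$\frac{z^p/h}{r-p(1-z)-\rho\xi^2z^2/2}.$$

The first order condition is $r-1=\sigma p(1-z)+(\sigma-\tfrac12)\rho\tau^2$. The drift of $\log v$ is $m=p(1-z)+(\rho-1)\tau^2/2$. Combining the two,

$$\sigma m=(r-1)+\frac{\tau^2}{2}\Big[(\rho-\sigma)(1-\sigma)-\sigma^2\Big].$$

The term $-\sigma^2$ is the familiar force toward immiseration. The term $(\rho-\sigma)(1-\sigma)$ vanishes under expected utility. Their sum is $\rho(1-\sigma)-\sigma$.

A very rich agent rests, so his drift is $(r-1)/\sigma$. There is thus a range of interest rates at which the poor rise and the rich fall exactly when $\rho(1-\sigma)>\sigma$.

## 3 The Planner's Problem

Throughout, $0<\sigma<1$ and $\rho\ge\sigma$.

**Efforts and Signals.** Periods have length $\Delta=\varepsilon^2$ and the discount factor is $\delta=1-\Delta$. Each period an agent privately chooses an effort $e$ from a finite set $\mathcal E$. It yields expected output $x(e)$ per unit of time and a public signal $s$ from a finite set $\mathcal S$, with probability

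$$\pi_e(s)=\pi(s)+\varepsilon\ell_e(s).$$

Here $\pi$ has full support and $\sum_s\ell_e(s)=0$. The signal is all that the planner learns about effort. Write $E_e$ for expectation under $\pi_e$. Effort multiplies the value of consumption by $h(e)>0$. Let $H(e,e'):=(h(e')/h(e))^{1-\sigma}$.

**Assumption 1.** *There are distinct efforts $\underline e$ (rest) and $\bar e$ such that $h(\underline e)=1>h(e)$ for $e\ne\underline e$, $x(\underline e)=0$, and $\bar x:=x(\bar e)>x(e)$ for $e\neq\bar e$.*

**Assumption 2.** *For each $e$ there is $\xi_e\in\mathbb R^{\mathcal S}$ with $(\ell_e-\ell_{e'})\cdot\xi_e>p\,(H(e,e')-1)$ for all $e'\ne e$. In addition, $2\rho(1-\sigma)\operatorname{Var}_\pi(\xi_{\bar e})<1$.*

The first part of Assumption 2 says that each effort can be strictly induced. The second ensures that inducing $\bar e$ forever has finite cost at every positive interest rate.

*Remark* 1. With two efforts, $\pi=(\frac12,\frac12)$ and $\ell_{\bar e}-\ell_{\underline e}=(\frac\kappa2,-\frac\kappa2)$, Assumption 2 reduces to $2\rho\,(h(\bar e)^{\sigma-1}-1)^2<(1-\sigma)\kappa^2$. For $\rho=10$, $\psi=1.5$ and $h(\bar e)=0.8$, it holds when $\kappa\ge0.6$. At a 4% annual discount rate, this is an annual signal-to-noise ratio of $0.12$.

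**Contracts.** Let $\varphi(v)=v^{1-\rho}/(1-\rho)$, or $\log v$ if $\rho=1$. The certainty equivalent of a nonnegative random variable is $\mathcal M(v)=\varphi^{-1}(E\varphi(v))$. We write $\mathcal M_e$ when the expectation is $E_e$.

An agent enters period $t$ with a promise $v_t\ge0$. A public lottery then selects an interim promise $w_t\geq 0$ with finite mean, consumption $c_t\ge0$, a recommended effort $e_t$, and continuation promises $v_{t+1}(s)\ge0$. A *contract* is such a process that satisfies, at every history,

$$v_t=\mathcal M(w_t),\tag{L}$$

$$w_t^{1-\sigma}=\Delta\,(h(e_t)c_t)^{1-\sigma}+\delta\,\mathcal M_{e_t}(v_{t+1})^{1-\sigma},\tag{PK}$$

$$w_t^{1-\sigma}\ge\Delta\,(h(e')c_t)^{1-\sigma}+\delta\,\mathcal M_{e'}(v_{t+1})^{1-\sigma}\quad\text{for all }e'.\tag{IC}$$

It must also *deliver* its promises. This means that the utilities computed from (L) and (PK) with terminal value zero at date $T$ converge to $v_t$ as $T\to\infty$. By backward induction, no effort strategy has a truncated utility above $v_t$, so (IC) rules out all deviations.

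Since $\rho\ge\sigma$ and $h\le1$, every contract satisfies

$$v_0^{1-\sigma}\le\sum_{t\geq0}\Delta\delta^tEc_t^{1-\sigma}.\tag{1}$$

**Problem Statement.** Let $\beta\in(0,1)$ be the price of next period's good. The planner's cost function is

$$C(v):=\inf\Big\{E\sum_{t\ge0}\beta^t\Delta\,(c_t-x(e_t))\ :\ \text{contracts with }v_0=v\Big\}.\tag{P}$$

A contract that attains the infimum is *optimal*. There is a continuum of agents with independent signals and lotteries, and no storage. An allocation of contracts is *feasible* if average consumption is at most average output at every date.

**Definition 1.** *A steady state consists of a price $\beta\in(0,1)$, a distribution $\nu$ of promises on $(0,\infty)$, and a Markov rule that draws $(w_t,c_t,e_t,v_{t+1}(\cdot))$ given $v_t$. The rule must generate an optimal contract from $\nu$-almost every promise, leave $\nu$ invariant, and equate average consumption with average output.*

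The definition excludes distributions with mass at zero, which are the outcome of immiseration. By (1) and Jensen's inequality, the mean of $\nu$ is at most average consumption. It is therefore finite.

## 4 Recursive Formulation and Costates

All results below hold for $\varepsilon$ below a threshold that depends only on the primitives $(\sigma,\rho,\pi,\ell,h,x)$. *Constants* and $O(\cdot)$ terms also depend only on the primitives, and not on $\varepsilon$ or $\beta$.

### 4.1 The Cost Function

Given $w>0$, write $c=wz^p/h(e)$ and $v_{t+1}(s)=wg_s$. Put

$$\mu(z):=\Big(\frac{1-\Delta z}{\delta}\Big)^p .$$

Then (PK) and (IC) say that the *choice* $(e,z,g)$ is *admissible*:

$$\mathcal M_e(g)=\mu(z),\qquad\mathcal M_{e'}(g)\le\mu(zH(e,e'))\quad\text{for all }e',\tag{2}$$

where all arguments of $\mu$ lie in $[0,1/\Delta]$. The cost of a promise when the current lottery is not used is

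$$V(w):=\inf_{(e,z,g)\text{ admissible}}\ \Delta\Big(\frac{wz^p}{h(e)}-x(e)\Big)+\beta E_eC(wg).\tag{3}$$

Call a function $F$ *$\varphi$-convex* if $F\circ\varphi^{-1}$ is convex. The cheapest plan of permanent rest is described by

$$\mu_R:=(\delta/\beta)^{1/\sigma},\qquad z_R:=(1-\delta\mu_R^{1-\sigma})/\Delta,\qquad K_R:=z_R^{p-1}.$$

Note that $\mu(z_R)=\mu_R$.

**Proposition 1** (Value function)**.**

*(i) $C$ is continuous, nondecreasing and concave. It is the largest $\varphi$-convex function below $V$. It has a continuous derivative $K:=C'$ on $(0,\infty)$.*

*(ii) There are constants $\bar r>1$ and $0<\underline K<\overline K$ such that, for $\beta\in\mathcal B:=[1-\bar r\Delta,1)$,*

$$C(0)+K_Rv\le C(v)\le K_Rv,\qquad\underline K\le K_R\le K(v)\le\min\{\overline K,\ K_R+|C(0)|/v\}.$$

*(iii) Every steady state has $\beta\in\mathcal B$.*

*Proof.* See Appendix A. □

Concavity has a dual origin. Scaling all consumptions and promises preserves incentives. Hence $-C$ is a support function of the set of cost and output pairs attainable with a unit promise, and $v$ is the weight on cost.

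### 4.2 Policies and the Costate

Two marginal costs matter:

$$N(v):=K(v)v^\rho,\qquad y(v):=K(v)v^\sigma.$$

The first is the marginal cost of $\varphi(v)$, and it is nondecreasing. The second is the marginal cost of $v^{1-\sigma}/(1-\sigma)$. It is the *costate* in the units used by PSM.

Let $\mathcal O(\beta)$ be the set of tuples $(v,w,e,z,g)$ such that $v,w>0$, $N(w)=N(v)$, and $(e,z,g)$ is an admissible choice at which the objective in (3) equals $C(w)$.

**Proposition 2** (Policies)**.** *Let $\beta\in\mathcal B$.*

*(i) An optimal contract with $v_0>0$ almost surely uses tuples in $\mathcal O(\beta)$. Conversely, any rule that selects such tuples and satisfies (L) generates an optimal contract, and such rules exist.*

*(ii) There are positive constants $\underline z,\bar z,G,\eta$ such that, on $\mathcal O(\beta)$, $z\in[\underline z,\bar z]$ and $w/v,\ g_s\in[1/G,G]$. If $e\ne\underline e$, then $\min_sg_s\le1-\eta\varepsilon$ and $\max_sg_s\ge1+\eta\varepsilon$. If $e=\underline e$, then $z^{p-1}=K(w)$ and $N(wg_s)=N(w\mu(z))$ for all $s$.*

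*(iii) The graph of $\mathcal O$ is closed relative to $\beta\in\mathcal B$ and $v>0$.*

*Proof.* See Appendix A. □

In particular, $c_t/v_t$ lies between two positive constants. Now define

$$J_e(g):=E_e\,g^{\sigma-\rho}-\mathcal M_e(g)^{\sigma-\rho}.$$

The function $v^{\sigma-\rho}$ is $\varphi$-convex, because its derivative with respect to $\varphi(v)$ is $(\sigma-\rho)v^{\sigma-1}$. So $J_e\ge0$. Under expected utility, $J_e=0$.

**Proposition 3** (Costates)**.** *Let $\beta\in\mathcal B$. On $\mathcal O(\beta)$,*

$$\beta E_e\,y(wg)=\delta\,y(w)+(1+O(\varepsilon))\,\beta w^\sigma E_e[K(wg)g^\rho]\,J_e(g).\tag{4}$$

*Consequently, along an optimal contract, $E_t\,y(v_{t+1})\ge(\delta/\beta)\,y(v_t)$.*

*Proof.* See Appendix A. □

Here and below, $E_t$ conditions on the history before the lottery of period $t$. For $\rho=\sigma$, equation (4) is the classical martingale property.

## 5 The Poor and the Rich

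The promise of a poor agent is approximately a geometric random walk. The next theorem gives its drift.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon$ be small. There is a continuous map $\beta\mapsto g^*(\beta)\in\mathbb R_{++}^{\mathcal S}$ on $\mathcal B$, with $\min_sg_s^*<1<\max_sg^*_s$, that has the following properties.*

*(i) For small $v$, every tuple in $\mathcal O(\beta)$ has $e=\bar e$ and $|wg_s/v-g_s^*|\le Av^\gamma$. The positive numbers $A$ and $\gamma$, and the range of $v$, may depend on $\varepsilon$. They are locally uniform in $\beta$.*

*(ii) Let $m(\beta)$ and $\tau^2(\beta)$ be the mean and variance of $\log g^*$ under $\pi_{\bar e}$. Then $\tau^2/\Delta$ lies between two positive constants, and*

$$\sigma\,m(\beta)=\log\frac\delta\beta+\frac{\tau^2(\beta)}2\,\big[\rho(1-\sigma)-\sigma\big]+O(\varepsilon^3).\tag{5}$$

*(iii) $m(\beta)<0$ for $\beta$ close enough to one.*

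*Proof.* See Appendix B. □

**Proposition 4** (The rich)**.** *Let $\beta\in(\delta,1)$. There are $\bar v<\infty$ and $\theta<1$, locally uniform in $\beta$, such that along an optimal contract $v_t\ge\bar v$ implies $e_t=\underline e$ and $v_{t+1}\le\theta v_t$.*

*Proof.* See Appendix B. □

When $m(\beta)>0$, let $\alpha(\beta)$ be the unique positive root of $E_{\bar e}(g^*)^{-\alpha}=1$.

**Proposition 5** (Long run)**.** *Let $\beta\in\mathcal B$ and consider any optimal contract with $v_0>0$.*

*(i) Suppose $m(\beta)>0$ and $0<a<\alpha(\beta)$. There are $\theta<1$ and $A<\infty$, valid also at nearby prices, with*

$$E_t\,v_{t+1}^{-a}\le\theta v_t^{-a}+A.\tag{6}$$

*Hence $\sup_tEc_t^{-a}<\infty$. If also $\beta>\delta$, then almost surely both $\bar e$ and $\underline e$ are used infinitely often.*

*(ii) Suppose $m(\beta)<0$. Then $c_t\to0$ with positive probability when $v_0$ is small. If also $\beta>\delta$, then $c_t\to0$ almost surely for every $v_0$.*

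*Proof.* See Appendix B. □

Taking $\beta=\delta$ in (5) shows that the same threshold decides whether immiseration can occur when a principal and an agent discount equally.

## 6 Steady States

Policies may be multivalued, so we work with joint distributions. For $\beta\in\mathcal B$, a *stationary law* is a probability measure $n$ on $\mathcal O(\beta)$ such that

$$\int f(v)\,[\varphi(w)-\varphi(v)]\,dn=0,\qquad\int[E_ef(wg)-f(v)]\,dn=0\tag{7}$$

for all continuous $f$ with compact support in $(0,\infty)$. Conditioning $n$ on $v$ gives a Markov rule that satisfies (L) and preserves the distribution of $v$. By Propositions 1 and 2, steady states therefore correspond to stationary laws with zero excess demand,

$$Z(n):=\int\big(wz^p/h(e)-x(e)\big)\,dn=0.$$

**Lemma 1.** *Let $n$ be a stationary law at $\beta\in\mathcal B$ under which $v$ has finite mean. Then $\beta\ge\delta$. If $\beta=\delta$, then $e=\underline e$ almost surely. If $\beta>\delta$, then $m(\beta)>0$, and $\int v^{-a}dn$ is finite for $0<a<\alpha(\beta)$ and infinite for $a>\alpha(\beta)$.*

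*Proof.* See Appendix C. □

**Theorem 2.** *Let $\psi>1$ and $\rho\ge1/\psi$, and let Assumptions 1 and 2 hold. For all sufficiently small $\varepsilon$, the following is true.*

*(i) If $\rho(\psi-1)>1$, a steady state exists. Every steady state has these properties.*

- *It is Pareto efficient among feasible allocations of contracts, and $\delta<\beta<1$.*
- *Consumption is positive and bounded. For some $\alpha>0$, the mean of $c^{-a}$ is finite for $0<a<\alpha$ and infinite for $a>\alpha$.*
- *At its price, every optimal contract with $v_0>0$ has $\sup_tEc_t^{-a}<\infty$ for $0<a<\alpha$. Almost surely, it uses both $\bar e$ and $\underline e$ infinitely often.*

*(ii) If $\rho(\psi-1)<1$, no steady state exists. At every price $\beta\in(\delta,1)$, every optimal contract with $v_0>0$ has $c_t\to0$ almost surely.*

*Proof.* A steady state has positive consumption, so not everyone rests. By Proposition 1(iii) and Lemma 1, it has $\beta>\delta$ and $m(\beta)>0$.

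In case (ii), equation (5) gives $m<0$ on $[\delta,1)$, since $\tau^2$ is of order $\varepsilon^2$. So there is no steady state, and Proposition 5(ii) gives the remaining claim.

In case (i), the second and third properties follow from Lemma 1 and Propositions 4 and 5. For efficiency, market clearing gives $\int C\,d\nu=0$, and $C$ is strictly increasing. A Pareto superior allocation would thus have a positive present value of excess consumption, so it is not feasible. It remains to prove existence.

*Step 1: the price interval.* By (5), $m(\delta)>0$. By continuity and Theorem 1(iii), $m$ has a smallest zero $\hat\beta$ in $(\delta,1)$. Let $I=(\delta,\hat\beta)$.

*Step 2: limits of stationary laws.* By Proposition 2(ii), the integrands in (7) vanish unless the tuple lies in a compact set that does not depend on $\beta$. With Proposition 2(iii), this has the following consequence. If $\beta_k\to\beta\in\mathcal B$ and $n_k$ is stationary at $\beta_k$, then any vague limit of the $n_k$ on $\{v>0\}$ is either zero or a multiple of a stationary law at $\beta$.

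Two bounds prevent loss of mass. If $\beta>\delta$, Proposition 4 confines stationary laws to $v\le G^2\bar v$. If $m(\beta)>0$, iterating (6) gives $\int v^{-a}dn\le A/(1-\theta)$. Both bounds are locally uniform in $\beta$.

*Step 3: stationary laws exist on $I$.* Take an optimal contract with $v_0=1$ and average the distributions of its first $T$ tuples. These averages are tight by Proposition 4 and (6). They satisfy the first equation in (7) exactly, and the second up to an error of order $1/T$. Any weak limit is a stationary law.

*Step 4: $Z>0$ near $\delta$.* Suppose instead that $\beta_k\downarrow\delta$ and $Z(n_k)\le0$. Then mean consumption, and hence the mean of $v$, is bounded. Since $m(\delta)>0$, the $n_k$ are tight. A subsequence converges to a stationary law at $\delta$ with finite mean, under which everyone rests by Lemma 1. Average output then tends to zero while average consumption stays away from zero, a contradiction.

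*Step 5: $Z<0$ near $\hat\beta$.* Let $\beta_k\uparrow\hat\beta$. The supports of the $n_k$ are uniformly bounded. Since $m(\hat\beta)=0$, Lemma 1 excludes a stationary law at $\hat\beta$. By Step 2, $v\to0$ in probability under $n_k$. By Theorem 1(i), $Z(n_k)\to-\bar x<0$.

*Step 6: market clearing.* Let $I_+$ be the set of $\beta\in I$ that have a stationary law with $Z\ge0$. Define $I_-$ in the same way with $Z\le0$. These sets cover $I$ by Step 3, are closed in $I$ by Step 2, and are nonempty by Steps 4 and 5. So they intersect. At a common price, a mixture of the two laws is stationary and has $Z=0$. □

## 7 Conclusion

Immiseration depends on preferences as well as on private information. In the economies studied here, the sign of $\rho(\psi-1)-1$ decides whether efficiency is compatible with a stationary distribution of positive consumption. Above the threshold, the planner's precautionary saving lifts the poor, and an interest rate below the rate of time preference restrains the rich.

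Several questions remain open. We have not treated $\psi\le1$, the borderline $\rho(\psi-1)=1$, long periods, or moral hazard so severe that Assumption 2 fails. Nor have we shown that the steady state is unique, or that the closed economy converges to it from other initial distributions.

## A Proofs for Section 4

On bounded sets of $z$ we have $\mu(z)=1+p\Delta(1-z)+O(\Delta^2)$. Both $\mu$ and $\varphi\circ\mu$ have first derivative $-p\Delta+O(\Delta^2)$ and second derivative $O(\Delta^2)$.

**Lemma A.1.** *Let $z$ range over a fixed bounded subset of $\mathbb R_+$, and define $g^\circ$ by*

$$\varphi(g_s^\circ)=\varphi(\mu(z))+\varepsilon z\,(\xi_e(s)-E_e\xi_e).$$

*Then $(e,z,g^\circ)$ is admissible. Measured in units of $\varphi$, each constraint in (2) with $e'\neq e$ has slack at least a positive constant times $\Delta z$. Moreover,*

$$E_eg^\circ=\mu(z)+\tfrac\rho2\Delta z^2\big(\operatorname{Var}_\pi\xi_e+O(\varepsilon)\big).\tag{8}$$

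*Proof.* We have

$$E_{e'}\varphi(g^\circ)=\varphi(\mu(z))-\Delta z\,(\ell_e-\ell_{e'})\cdot\xi_e,\qquad\varphi(\mu(zH))=\varphi(\mu(z))-p\Delta z(H-1)+O(\Delta^2z).$$

Assumption 2 gives the slack. Equation (8) is a second order expansion of $\varphi^{-1}$, whose second derivative is $\rho+O(\varepsilon)$ on the relevant range. □

**Lemma A.2.** *A process of positive promises that satisfies (L) and (2), with $z_t\ge z_{\min}>0$ throughout, delivers its promises.*

*Proof.* Suppose truncated utility at $t+1$ is at least $(1-d)^pv_{t+1}$ at all histories. Homogeneity and monotonicity give the same bound at $t$, with $d$ replaced by $(1-\Delta z_{\min})d$. Start from $d=1$ at the terminal date. □

*Proof of Proposition 1.* (i) No contract costs less than $-\Delta\bar x/(1-\beta)$. Zero consumption with effort $\bar e$ attains this cost, so it equals $C(0)$. Repeating an admissible $(\bar e,z,g)$ with $z>0$ and $\beta E_{\bar e}g<1$ gives

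$$C(v)\le C(0)+\frac{\Delta z^p/h(\bar e)}{1-\beta E_{\bar e}g}\;v.\tag{9}$$

For $z=2$, equation (8) gives $E_{\bar e}g^\circ=1-\Delta(p-2\rho\operatorname{Var}_\pi\xi_{\bar e}+O(\varepsilon))$. By Assumption 2, $C(0)\le C(v)\le C(0)+\overline Kv$ for a constant $\overline K$ and all $\beta$.

By scaling, $C$ is an infimum of affine functions on $(0,\infty)$. With the bounds just found, it is continuous, concave and nondecreasing on $[0,\infty)$.

Placing a two-outcome lottery, or an admissible choice, in front of contracts yields a contract. Hence $C$ is $\varphi$-convex and $C\le V$. Concavity and $\varphi$-convexity order the one-sided derivatives in opposite ways. So $C$ is differentiable, and the derivative of a differentiable concave function is continuous.

For any contract and any $\varphi$-convex $F\le V$,

$$\text{cost}\ \ge\ E[\Delta(c_0-x(e_0))+\beta C(v_1)]\ \ge\ EV(w_0)\ \ge\ EF(w_0)\ \ge\ F(v_0).\tag{10}$$

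Thus $C\ge F$. For an optimal contract and $F=C$, all the inequalities in (10) are equalities.

We also record a bound on $z$. Suppose $(e,z,g)$ attains $V(w)$ at $w>0$. The choice $(e,0,g')$ with $g'\equiv\delta^{-p}$ is admissible, and $E_eC(wg)\ge C(w\mu(z))$. Hence $\Delta z^p\le(\sup C')(\delta^{-p}-\mu(z))$. Since $\delta^{-p}-\mu(z)\le2p\Delta z$,

$$z^{p-1}\le2p\sup C'.\tag{11}$$

(iii) Fix $z_0\in(0,\frac12]$ with $z_0^{p-1}\le h(\bar e)/16$ and $\bar r:=p(1-z_0/2)>1$. Let $\beta<1-\bar r\Delta$. At $z_0$, equation (8) and Assumption 2 give $1-\beta E_{\bar e}g^\circ\ge\Delta pz_0/4$. Then (9) gives $C'\le1/(4p)$, and (11) gives $z<1$ at every optimal choice. Therefore $E_eg\ge\mu(z)>1$. Since $E_tw_t\ge v_t$, we get $E_tv_{t+1}>v_t$ whenever $v_t>0$. This is incompatible with an invariant distribution on $(0,\infty)$ that has finite mean.

(ii) For $\beta=1-r\Delta\in\mathcal B$ we have $z_R=(1-r/p)/\sigma+O(\Delta)$. Since $\bar r<p$, $K_R$ exceeds a positive constant $\underline K$. Because $(\delta\beta^{\sigma-1})^{1/\sigma}=1-\Delta z_R$, Hölder's inequality applied to (1) gives

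$$v_0^{1-\sigma}\le\Big(\sum_t\Delta\beta^tEc_t\Big)^{1-\sigma}z_R^{-\sigma}.$$

Thus $C(v)\ge C(0)+K_Rv$. Resting forever with $z=z_R$ and $g\equiv\mu_R$ costs $K_Rv$, because $\beta\mu_R=1-\Delta z_R$. The bounds on $K$ follow from concavity. □

The next lemma will be applied both to $C$ and to a linear function.

**Lemma A.3.** *Let $\beta\in\mathcal B$. Let $F$ be continuous, concave and $\varphi$-convex on $[0,\infty)$, with $\underline K\le F'\le\overline K$. Fix $e$, and suppose $(w,z,g)$ minimizes*

$$\Delta wz^p/h(e)+\beta E_eF(wg)-F(w)$$

*over $w>0$ and admissible choices. Then the following hold, with constants independent of $F$.*

*(a) $z\in[\underline z,\bar z]$ and $g_s\in[1/G,G]$. The numbers $F'(wg_s)g_s^\rho$ agree up to a factor $1+O(\varepsilon)$.*

*(b) $\beta E_e[F'(wg)g^\sigma]-\delta F'(w)=(1+O(\varepsilon))\,\beta E_e[F'(wg)g^\rho]\,J_e(g)$.*

*(c) If $e\ne\underline e$, then $\min_s g_s\le1-\eta\varepsilon$ and $\max_s g_s\ge1+\eta\varepsilon$.*

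*(d) If $e=\underline e$, then $z^{p-1}=F'(w)$, and $F'(wg_s)g_s^\rho=F'(w\mu(z))\mu(z)^\rho$ for all $s$.*

*Proof.* Replacing $F$ by $F(w\,\cdot)/w$, we may take $w=1$. The two shape properties of $F$ give, for every admissible choice,

$$F(\mu(z))\le E_eF(g)\le F(E_eg).\tag{12}$$

*Bounds on $z$.* The argument for (11) gives the upper bound. For the lower bound, suppose $z<z_1/2$ for a small constant $z_1$. Compare with the choice of Lemma A.1 at $z_1$. By (8), $\mu(z)-E_eg^\circ\ge\Delta(pz_1/4-O(z_1^2))>0$. Optimality and (12) then require

$$\beta\underline K\,\big(pz_1/4-O(z_1^2)\big)\le z_1^p/h(e).$$

This fails for small $z_1$, because $p>1$.

*First order conditions.* Use the variables $w$, $u=zw^{1-\sigma}$ and $\omega_s=\varphi(wg_s)$. The constraints become

$$E_{e'}\omega\le\varphi(b_{e'}),\qquad b_{e'}:=\Big(\frac{w^{1-\sigma}-\Delta uH(e,e')}{\delta}\Big)^p,$$

with equality for $e'=e$. If $\rho<1$, there are also the constraints $\omega_s\ge0$. The objective is continuously differentiable up to this boundary.

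Let $\omega^\circ=\varphi(g^\circ)$ be given by Lemma A.1 at the optimal $z$. The direction $\omega^\circ-\omega$ preserves the equality constraint, whose gradient is nonzero, and strictly relaxes every active inequality. So the Mangasarian-Fromovitz condition holds, and Kuhn-Tucker multipliers $\lambda_{e'}$ exist. They vanish on slack constraints, are nonpositive for $e'\ne e$, and satisfy

$$\delta F'(1)=\sum_{e'}\lambda_{e'}b_{e'}^{\sigma-\rho},\qquad\frac{\delta z^{p-1}}{h(e)}=\sum_{e'}\lambda_{e'}H(e,e')b_{e'}^{\sigma-\rho},\tag{13}$$

$$\beta\pi_e(s)N_s\ge\sum_{e'}\lambda_{e'}\pi_{e'}(s),\quad\text{with equality if }g_s>0.\tag{14}$$

Here $N_s:=F'(g_s)g_s^\rho$, which is zero if $g_s=0$.

*The multipliers are bounded.* By $\varphi$-convexity, (14) and complementary slackness,

$$\beta E_e[F(g^\circ)-F(g)]\ \ge\ \sum_{e'}\lambda_{e'}E_{e'}(\omega^\circ-\omega)\ =\ \sum_{e'\ne e}|\lambda_{e'}|\,\big(\varphi(b_{e'})-E_{e'}\omega^\circ\big).$$

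By (12) and (8), the left side is at most a constant times $\Delta$. Each slack on the right is at least a positive constant times $\Delta$. Hence $\sum_{e'\ne e}|\lambda_{e'}|=O(1)$.

*Proof of (a).* Let $\Lambda=\sum_{e'}\lambda_{e'}$. Then (14) reads $\beta N_s\ge\Lambda+O(\varepsilon)$, with equality if $g_s>0$. The largest $g_s$ is at least $\mu(z)\ge\frac12$, so $\Lambda$ exceeds a positive constant. Consequently every $N_s$ is positive, every $g_s$ is positive, and $\beta N_s=\Lambda(1+O(\varepsilon))$.

It follows that $(g_s/g_{s'})^\rho\le2\overline K/\underline K$. Since $\mu(z)$ lies between the smallest and largest $g_s$, this proves (a). It also shows that $\Lambda$, and hence $\lambda_e$, is $O(1)$.

*Proof of (b).* Multiply (14) by $g_s^{\sigma-\rho}$, sum over $s$, and subtract the first equation in (13). Since $b_{e'}=\mathcal M_{e'}(g)$ whenever $\lambda_{e'}\neq0$,

$$\beta E_e[F'(g)g^\sigma]-\delta F'(1)=\sum_{e'}\lambda_{e'}J_{e'}(g).$$

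Let $\chi=(\varphi^{-1})^{\sigma-\rho}$, which is convex. Then

$$J_{e'}(g)=\min_{\bar\omega}E_{e'}\big[\chi(\omega)-\chi(\bar\omega)-\chi'(\bar\omega)(\omega-\bar\omega)\big].$$

The integrand is nonnegative and $\pi_{e'}/\pi_e=1+O(\varepsilon)$. So $J_{e'}=(1+O(\varepsilon))J_e$, a comparison of Jensen gaps as in Dragomir (2006). The sum therefore equals $(\Lambda+O(\varepsilon))J_e$. Finally, summing (14) gives $\Lambda=\beta E_eN$.

*Proof of (c).* Since $H(e,\underline e)>1$ and $z\ge\underline z$, the constraint for $\underline e$ implies that

$$\varepsilon(\ell_e-\ell_{\underline e})\cdot(\omega-E_e\omega)=E_e\omega-E_{\underline e}\omega$$

is at least a positive constant times $\Delta$. So some coordinate of $\omega-E_e\omega$ has absolute value at least a positive constant times $\varepsilon$. This vector has mean zero and the probabilities are bounded below, so it has coordinates of that order with both signs. Now use $E_e\omega=\varphi(1)+O(\Delta)$.

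*Proof of (d).* The constant vector $g\equiv\mu(z)$ is admissible for $\underline e$, and by (12) it is also optimal. The original $g$ thus gives equality in Jensen's inequality, which is the second claim. At the constant vector all incentive constraints are slack, and (13) gives $z^{p-1}=F'(1)$. □

*Proof of Proposition 2.* (ii) Since $C\le V$, the objective of Lemma A.3 with $F=C$ is at least $\Delta x(e)$. Equality holds on $\mathcal O(\beta)$, so the lemma applies. The bound on $w/v$ follows from $N(w)=N(v)$, after enlarging $G$ so that $G^\rho\ge\overline K/\underline K$.

(i) Equality in (10) forces the choice to attain $C(w_0)$. It also forces $w_0$ to lie where $C\circ\varphi^{-1}$ meets its tangent at $\varphi(v_0)$, which means $N(w_0)=N(v_0)$. Continuation contracts are almost surely optimal, and their promises are positive by (ii). Induction gives the first claim.

Conversely, a rule of the stated kind generates a contract by Lemma A.2. Its expected cost up to date $T$ equals $C(v_0)-\beta^TEC(v_T)\le C(v_0)-\beta^TC(0)$. So it is optimal.

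For existence, note that $N$ increases continuously from $0$ to $\infty$. Hence $\{w:N(w)=N(v)\}$ is a compact interval containing $v$. The function $V$ is concave, and hence continuous, on $(0,\infty)$. Where $C<V$, the largest $\varphi$-convex minorant is locally affine in $\varphi$, so $N$ is locally constant. Therefore $C=V$ at both endpoints of the interval. Use the lottery over these endpoints that satisfies (L). The infimum in (3) is attained there, because the admissible set is closed, $z\le1/\Delta$, and $C$ grows linearly.

(iii) Take an optimal contract and let $L_t=\sum_{j\ge t}\Delta\beta^jEc_j$. The consumption of an optimal contract has present value at most $C(v)-C(0)\le\overline Kv$. Hence

$$L_t\le\overline K\beta^tEv_t,\qquad L_t-L_{t+1}\ge\Delta\underline z^p\beta^tEv_t.$$

So $L_t$ decays geometrically, at a rate independent of $\beta$. The cost of this contract is therefore a Lipschitz function of the price near $\beta$, locally uniformly in $\beta$. Using each price's optimal contract at the other price shows that $C(v)$ is continuous in $\beta$.

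Differentiable concave functions that converge pointwise to a differentiable limit converge locally uniformly, together with their derivatives. So $C$ and $N$ are jointly continuous in $(\beta,v)$, and the graph is closed. □

*Proof of Proposition 3.* Equation (4) is Lemma A.3(b) multiplied by $w^\sigma$. Across the lottery, $y(w_t)=N(v_t)w_t^{\sigma-\rho}$. Its mean is at least $y(v_t)$, by (L) and the $\varphi$-convexity of $v^{\sigma-\rho}$. □

## B Proofs for Section 5

*Proof of Theorem 1.* Let $q=K(0+)\in[\underline K,\overline K]$, and write

$$C(v)-C(0)=v\,(q-f(v)).$$

By concavity, $f$ is nonnegative and nondecreasing, with $f(0+)=0$. For admissible choices with effort $\bar e$, define

$$Q(z,g):=\Delta z^p/h(\bar e)+q\,(\beta E_{\bar e}g-1).$$

Let $\mathcal Z$ be the compact set of such choices with $z\in[\underline z,\bar z]$ and $g\in[1/G,G]^{\mathcal S}$.

*Step 1: the limit problem.* In the inequality $C(w)\le V(w)$, subtract $C(0)$, divide by $w$, and let $w\to0$. This gives $Q\ge0$.

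On $\mathcal O(\beta)$ we have $\overline Kw\ge C(w)-C(0)\ge\Delta(\bar x-x(e))$. So $e=\bar e$ when $w$ is small, and then

$$Q(z,g)=\beta E_{\bar e}[g\,f(wg)]-f(w).\tag{15}$$

The right side tends to zero with $w$. By compactness, $Q$ has a zero $(z^*,g^*)\in\mathcal Z$. Lemma A.3 applies to this zero, with $F(v)=qv$.

*Step 2: quadratic growth.* With the multipliers from that lemma, consider

$$\Delta z^p/h(\bar e)+q\big(\beta E_{\bar e}\varphi^{-1}(\omega)-1\big)+\sum_{e'}\lambda_{e'}\big[\varphi(\mu(zH(\bar e,e')))-E_{e'}\omega\big].$$

At admissible choices this function is at most $Q$. Its value and gradient vanish at $(z^*,\varphi(g^*))$. It is additively separable, and strongly convex in each $\omega_s$ on the box that defines $\mathcal Z$. Its second derivative in $z$ is $\Delta p(p-1)z^{p-2}/h(\bar e)+O(\Delta^2)$, because the multipliers are bounded.

Hence, on $\mathcal Z$, $Q$ is at least a positive constant times $\Delta\,|(z,g)-(z^*,g^*)|^2$. In particular, the zero is unique.

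*Step 3: continuity.* Regard $\min_{\mathcal Z}Q$ as a function of $(q,\beta)$. It is continuous, concave in $q$, and positive at $q=0$. So it has at most one positive root in $q$. Thus $q$ is continuous in $\beta$, and by uniqueness so is $(z^*,g^*)$. By Dini's theorem, $f(v)\to0$ as $v\to0$, locally uniformly in $\beta$.

*Step 4: proof of (i).* By (15) and Step 2, optimal choices converge to $(z^*,g^*)$ as $w\to0$. Also,

$$\beta E_{\bar e}g^*=1-\frac{\Delta(z^*)^p}{q\,h(\bar e)}<1.\tag{16}$$

So there is $\theta<1$ for which (15) gives $f(w)\le\theta f(Gw)$ at all small $w$ that occur in $\mathcal O(\beta)$. Every interval $[v,Gv]$ contains such a $w$. Hence $f(v)\le\theta f(G^2v)$ for small $v$. By iteration, $f(v)$ is at most a multiple of $v^{2\gamma}$ for some $\gamma>0$.

By (15) and Step 2, $|g-g^*|$ is at most a multiple of $v^\gamma$. Concavity gives $q-2f(2v)\le K(v)\le q$. So $N(w)=N(v)$ implies that $|w/v-1|$ is at most a multiple of $v^{2\gamma}$. All these bounds are locally uniform in $\beta$.

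*Step 5: proof of (ii) and (iii).* Since $F'\equiv q$, Lemma A.3(a) gives $g^*_s=1+O(\varepsilon)$. Together with part (c), this gives $\min_sg_s^*<1<\max_sg_s^*$ and the bounds on $\tau^2/\Delta$. For each fixed $k$,

$$\log E_{\bar e}(g^*)^k=km+\tfrac12k^2\tau^2+O(\varepsilon^3).$$

Hence $\log\mathcal M_{\bar e}(g^*)=m+\frac12(1-\rho)\tau^2+O(\varepsilon^3)$, and

$$J_{\bar e}(g^*)=\tfrac12(\rho-\sigma)(1-\sigma)\tau^2+O(\varepsilon^3).$$

Lemma A.3(b) gives $E_{\bar e}(g^*)^\sigma=\delta/\beta+J_{\bar e}(g^*)+O(\varepsilon^3)$. Take logarithms and use $\delta/\beta=1+O(\Delta)$:

$$\sigma m+\tfrac12\sigma^2\tau^2=\log(\delta/\beta)+\tfrac12(\rho-\sigma)(1-\sigma)\tau^2+O(\varepsilon^3).$$

This is (5). Finally, (16) gives $\beta E_{\bar e}g^*\le1-\Delta\underline z^p/\overline K$. So $m\le\log E_{\bar e}g^*<0$ for $\beta$ near one. □

*Proof of Proposition 4.* The convex function $\Delta z^p+\beta K_R\mu(z)$ has zero derivative at $z_R$, where it equals $K_R$. By Proposition 1(ii), every tuple in $\mathcal O(\beta)$ therefore satisfies

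$$K_Rw\ \ge\ C(w)\ \ge\ C(0)+K_Rw+\Delta w\underline z^p\,(1/h(e)-1).$$

So $e=\underline e$ when $w$ is large. In that case $z^{p-1}=K(w)\ge K_R$, which gives $\mu(z)\le\mu_R<1$.

As $v\to\infty$, $K(v)\to K_R$ locally uniformly in $\beta$. The equalities $N(w)=N(v)$ and $N(wg_s)=N(w\mu(z))$ then force $w/v\to1$ and $g_s/\mu(z)\to1$. □

**Lemma B.1.** *Let $\beta\in(\delta,1)$. There is $\zeta>0$, depending on $\varepsilon$ and $\beta$, such that along an optimal contract with $v_0>0$ each of the following events has conditional probability at least $\zeta$:*

$$\{v_{t+1}\le(1-\zeta)v_t\},\qquad\{e_t=\underline e\ \text{ or }\ v_{t+1}\ge(1+\zeta)v_t\}.$$

*Proof.* By Proposition 2(ii), a choice with $e\neq\underline e$ has $\min_s g_s\le1-\eta\varepsilon$ and $\max_s g_s\ge1+\eta\varepsilon$. A choice with $e=\underline e$ has $\min_s g_s\le\mu(z)\le\mu_R<1$.

The variable $\varphi(w_t/v_t)$ is bounded and has conditional mean $\varphi(1)$. By Markov's inequality, for any fixed $d>0$, the events $w_t\le(1+d)v_t$ and $w_t\ge(1-d)v_t$ have probabilities bounded away from zero. So does every signal. Take $d$ small. □

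*Proof of Proposition 5.* When $\beta>\delta$, Proposition 4 gives $v_t\le\max\{v_0,G^2\bar v\}$ for all $t$.

(i) Since $E_{\bar e}(g^*)^{-a}<1$, Theorem 1(i) gives $\theta<1$ and $\underline v>0$ such that $E_tv_{t+1}^{-a}\le\theta v_t^{-a}$ when $v_t\le\underline v$. Otherwise $v_{t+1}\ge\underline v/G^2$. This proves (6).

The probability of remaining in $(0,\underline v]$ for $k$ more periods is at most $\theta^k(\underline v/v_t)^a$. So almost surely $v_t>\underline v$ infinitely often.

Now let $\beta>\delta$ and apply Lemma B.1 at such dates. A run of fixed length of the first event leads to the region where $e=\bar e$. A run of fixed length of the second must include a period of rest, because promises are bounded. Both runs have probability bounded away from zero. By Lévy's zero-one law, both efforts occur infinitely often.

(ii) Choose $a>0$ with $E_{\bar e}(g^*)^a<1$. There are $\theta<1$ and $\underline v>0$ such that $E_tv_{t+1}^a\le\theta v_t^a$ when $v_t\le\underline v$. Start from $v_t\le2^{-1/a}\underline v$. By the maximal inequality for supermartingales, with probability at least $\frac12$ the promise never exceeds $\underline v$. On that event it tends to zero almost surely.

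If $\beta>\delta$, Lemma B.1 and boundedness show that the conditional probability of $v_t\to0$ is bounded away from zero at every history. By Lévy's zero-one law, this event has probability one. □

## C Proofs for Section 6

*Proof of Lemma 1.* Let $(v_t)$ be the stationary process generated by $n$. Since $0<y(v)\le\overline Kv^\sigma$, the mean of $y(v_t)$ is positive and finite. Proposition 3 gives $\delta/\beta\le1$.

*The case $\beta=\delta$.* Here $y(v_t)$ is a submartingale that is bounded in $L^1$, so it converges almost surely. By stationarity, it is constant over time.

Note that $K_R=1$, and suppose $K(v_0)>1$. At a date with $v_t\le v_0$, the event $w_t\le v_t$ has positive conditional probability, and on it $K(w_t)\ge K(v_0)$. If the agent then rests, $z_t^{p-1}\ge K(v_0)>1$. So, whether he rests or not, $\min_s g_s\le1-d$ for some $d>0$ that does not depend on $t$. For every $k$, therefore, $v_k\le(1-d)^kv_0$ with positive probability. This contradicts the constancy of $y(v_t)$.

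Hence $K(v_t)=1$ almost surely. Then $y(v_t)=v_t^\sigma$, so $v_t$ is constant over time and $g_s$ does not depend on $s$. By Proposition 2(ii), $e=\underline e$.

*The case $\beta>\delta$.* Suppose $m(\beta)\le0$, and let $Y(v)=\log v-Bv^\gamma$, with $\gamma$ from Theorem 1(i). That theorem shows that, for small $v_t$,

$$E_t\log v_{t+1}-\log v_t\le m+A'v_t^\gamma$$

for some $A'$, and that $E_tv_{t+1}^\gamma/v_t^\gamma$ is close to $E_{\bar e}(g^*)^\gamma$. If $m<0$, take $B=0$. If $m=0$, then $E_{\bar e}(g^*)^\gamma>1$, and we take $B$ large. In both cases, $E_tY(v_{t+1})\le Y(v_t)$ for small $v_t$.

Choose $v_*>0$ so small that this inequality holds below $v_*$, that $Y$ is strictly increasing on $(0,G^2v_*]$, and that $n(v>v_*)>0$. Put $X_t=Y(\min\{v_t,v_*\})$.

- If $v_t<v_*$, then $E_tX_{t+1}\le E_tY(v_{t+1})\le X_t$.
- If $v_t\ge v_*$, then $X_{t+1}\le X_t$, strictly when $v_{t+1}<v_*$.

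By Lemma B.1 and stationarity, the event $v_t\ge v_*>v_{t+1}$ has positive probability. So $E(X_{t+1}-X_t)<0$. But $X_t$ and $X_{t+1}$ have the same distribution and a bounded difference. Truncation and dominated convergence then give $E(X_{t+1}-X_t)=0$. This contradiction shows that $m(\beta)>0$.

For $0<a<\alpha$, inequality (6) and Jensen's inequality give, for every $L>0$,

$$E\min\{v_t^{-a},L\}\le E\min\{\theta^tv_0^{-a}+A/(1-\theta),\,L\}.$$

The left side does not depend on $t$. Letting $t\to\infty$ and then $L\to\infty$ gives $\int v^{-a}dn\le A/(1-\theta)$.

For $a>\alpha$, we have $E_{\bar e}(g^*)^{-a}>1$. Choose a small $v_*$ and put $X_t=\min\{v_t,v_*\}^{-a}$. Then $E_tX_{t+1}\ge X_t$, strictly when $v_t<v_*$. That event has positive probability by Lemma B.1. This contradicts stationarity unless $EX_t=\infty$. □
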